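# A Short Proof of the Learning Bias in Natural Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fudenberg and Levine show, in a two-period linear-quadratic model, that regression discontinuity and difference-in-differences estimate a preference effect plus a positive learning effect that is small when priors are strong. We give a shorter proof. One formula for the change in beliefs yields its sign, its size and its comparative statics, and one identity handles both estimators. The proof also improves their upper bound by more than a factor of two. For regression discontinuity we take the density of types to be bounded, or the cost or prior to be common, and we find that the estimand is the average treatment effect in the whole population. For other distributions of types we give a necessary and sufficient condition for their decomposition, and an example in which it fails.

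## 1. Introduction

A natural experiment that sorts people into winners and losers also tells them something about the return to their effort. Fudenberg and Levine [2], henceforth FL, study how this affects estimated treatment effects. Their main result, which they divide among their Theorems 3–5, is that two standard estimators converge to a preference effect plus a learning effect, and that the learning effect is positive and bounded in terms of the agents' prior uncertainty. We prove this result from the primitives of the model. We also prove their other three theorems, and use none of their results.[^1]

The simplification comes from writing the change in an agent's belief as

$$\frac{\text{positive constant}}{\text{constant}+(d-F_0)/e},$$

where $d\in\{0,1\}$ is the treatment, $e$ is effort, and $F_0$ is the probability of failure without effort. Each of these three variables appears once, so its effect can be read off. We then treat regression discontinuity as difference-in-differences on a narrow window. Because the assignment shock is uniform on the relevant range, nearly every type is equally likely to land in the window, and the first-period difference vanishes.

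The model and the equation for the change in outcomes are FL's, and the tools are standard. The belief formula is a case of the covariance form of Bayes' law, which is formally the selection equation of Price [6]. Lee [4] shows that regression discontinuity weights each type by its density at the cutoff, and Lee and Lemieux [5] note that equal weights give the population average effect.[^2] For common priors we use the classical argument for Chebyshev's covariance inequality; see Jakubowski [3] for that inequality.

Section 2 solves the agent's problem. Section 3 proves the main theorem and the result on common priors. Section 4 compares the proof with the original and discusses unbounded densities, which are treated in the Appendix.

## 2. Theoretical Framework

### *2.1. The Model*

Agents are independent draws from a population, and we omit their labels. In period $t=1,2$ an agent chooses effort $e_t\in[0,1]$, which generates an outcome, an assignment variable and a treatment:

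$$y_t=e_t+\epsilon_t,\qquad x_t=\gamma e_t+\omega_t,\qquad D_t=\mathbf 1\{x_t>0\}.$$

Here $\gamma\in[0,1]$ is the true effectiveness of effort. The $\omega_t$ are i.i.d. with cdf $F$, and the $\epsilon_t$ have mean zero. All shocks are independent of one another and of the agent's initial cost and belief.

The agent knows $F$ and considers two values of $\gamma$ possible, $0\le\underline\gamma<\overline\gamma\le1$. She gives $\overline\gamma$ prior probability $p_1\in(0,1)$, and updates this to $p_2(D_1)$ on the basis of her treatment alone. In each period she myopically maximizes her subjective probability that $D_t=1$, plus $U(e_t)-c_te_t$.

**Assumption (Linear-Quadratic).**

**a.** $U(e)=u(e-e^2/2)$, where $u>0$.

**b.** $F(\omega)=F_0+f\omega$ on $[-1,0]$, where $0<f<F_0<1$.[^3]

**c.** $f\overline\gamma<c_t<u+f\underline\gamma$ in both periods.

From now on $c,p,e,x,D$ without subscripts refer to period 1, and we call $(c,p)$ the agent's *type*. Set

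$$\Delta=\overline\gamma-\underline\gamma,\qquad \mu=\underline\gamma+p\Delta,\qquad \kappa=|1-2p|,\qquad m=\min\{F(-\overline\gamma),\,1-F_0\}>0.$$

Thus $\mu$ is the prior mean of $\gamma$, and $\kappa$ measures the strength of the prior.

### *2.2. Effort and Beliefs*

The first result contains FL's Theorems 1 and 2.

**Theorem 1.** *Under the linear-quadratic assumption, optimal effort is unique, lies in $(0,1)$, and equals*[^4]

$$e_t=1+f\underline\gamma/u+\Gamma_c c_t+\Gamma_\ell p_t,\qquad \Gamma_c=-1/u,\quad \Gamma_\ell=f\Delta/u. \tag{1}$$

*After any effort $e\in(0,1]$ and treatment $d\in\{0,1\}$,*

$$p_2(d)-p=\frac{f\Delta\,p(1-p)\,e}{d-F(-\mu e)}=\frac{f\Delta\,p(1-p)}{f\mu+(d-F_0)/e}. \tag{2}$$

*Consequently:*

1. *$p_2(1)>p>p_2(0)$, and $|p_2(d)-p|\le \dfrac{f\Delta}{2}\cdot\dfrac{1-\kappa}{m}$.*
2. *$p_2(1)$ is strictly increasing in $e$, $p_2(0)$ is strictly decreasing in $e$, and both are strictly increasing in $F_0$.*

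FL's bound is the one in part 1 without the factor $f\Delta/2$, which is less than $1/2$.

*Proof.* Since $F$ is affine on $[-1,0]$, the agent expects to fail with probability $F(-\mu e)$. Her objective is therefore $1-F_0+(u+f\mu-c)e-ue^2/2$, and likewise in period 2. The vertex of this parabola is (1), which lies in $(0,1)$ by assumption (c).

In state $g$, treatment $d$ has probability $\pm(d-F(-ge))$, with a sign that depends only on $d$. So Bayes' law reads

$$p_2(d)=p\,\frac{d-F(-\overline\gamma e)}{d-F(-\mu e)}.$$

Subtracting $p$ and using $\overline\gamma-\mu=(1-p)\Delta$ gives (2).

In the first fraction of (2), the numerator is positive and at most $f\Delta\min\{p,1-p\}=f\Delta(1-\kappa)/2$. The denominator is at least $m$ if $d=1$ and at most $-m$ if $d=0$. This is part 1. For fixed $d$ the denominator of the second fraction keeps its sign, so that fraction is strictly decreasing in $(d-F_0)/e$. As $0<F_0<1$, this is part 2. □

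## 3. The Econometrician's Problem

### *3.1. Preference and Learning Effects*

Following FL, we suppose that treatment shifts all agents' costs by the same amount.

**Assumption (Limited Heterogeneity).** $c_2=c+\mathcal C(D)+\epsilon$, where the shock $\epsilon$ has mean zero.

The *preference effect* is $PE=\Gamma_c(\mathcal C(1)-\mathcal C(0))$. An agent's *learning effect* is $LE=\Gamma_\ell(p_2(1)-p_2(0))$, and by (1) her treatment effect is $PE+LE$.

A *pair of groups* consists of events $\mathscr X_0\subseteq\{x\le0\}$ and $\mathscr X_1\subseteq\{x>0\}$ that are determined by $x$. Groups are always assumed to have positive probability. For a random variable $Z$, write

$$\langle Z\rangle=\mathbb E[Z\mid\mathscr X_1]-\mathbb E[Z\mid\mathscr X_0].$$

FL's *weighted average learning effect* is $WA\ell E=\Gamma_\ell\langle p_2(D)-p\rangle$, and their *average prior strength* is $\kappa_d=\mathbb E[\kappa\mid\mathscr X_d]$. Let $\ell_d=\Gamma_\ell|p_2(d)-p|$, a bounded positive function of the type. By Theorem 1,

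$$LE=\ell_0+\ell_1,\qquad WA\ell E=\mathbb E[\ell_0\mid\mathscr X_0]+\mathbb E[\ell_1\mid\mathscr X_1]. \tag{3}$$

### *3.2. Estimation and Bias*

Difference-in-differences uses the groups $\{D=0\}$ and $\{D=1\}$, and its estimand is $DIDE=\langle y_2-y_1\rangle$. Regression discontinuity uses the windows $\mathscr X_0^a=\{-a\le x\le0\}$ and $\mathscr X_1^a=\{0<x\le a\}$. We mark quantities computed on these windows with $a$, so that its estimand is $LATE=\lim_{a\to0}\langle y_2\rangle_a$.

The main theorem corresponds to FL's Theorems 3–5.

**Theorem 2.** *Under the linear-quadratic and limited heterogeneity assumptions:*

1. *For every pair of groups,*

$$0<WA\ell E\le\frac{f\Delta}{2}\cdot\frac{\Gamma_\ell}{m}(2-\kappa_0-\kappa_1)<\frac{\Gamma_\ell}{m}(2-\kappa_0-\kappa_1).$$

2. *For every pair of groups,*

$$\langle y_2\rangle-\langle y_1\rangle=PE+WA\ell E. \tag{4}$$

   *In particular $DIDE=PE+WA\ell E$, and sample means estimate it consistently.*

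3. *If types have a bounded density, or there is a common cost or a common prior, then*

$$LATE=PE+\lim_{a\to0}WA\ell E(a)=PE+\mathbb E[LE],$$

   *and sample means on slowly shrinking windows estimate it consistently.*

Under these conditions both methods overstate the preference effect. The last equality in part 3 adds to FL's statement: the local effect is the average over the whole population.

*Proof.* For part 1, insert $0<\ell_d\le\Gamma_\ell f\Delta(1-\kappa)/(2m)$ into (3).

For part 2, subtract the two periods in (1) to get

$$y_2-y_1=\Gamma_c\,\mathcal C(D)+\Gamma_\ell(p_2(D)-p)+(\Gamma_c\epsilon+\epsilon_2-\epsilon_1).$$

The last term has mean zero given $x$, so applying $\langle\cdot\rangle$ gives (4). Consistency is the law of large numbers.

For part 3, we show that the windows do not select on type in the limit: for every bounded function $h$ of the type,

$$\mathbb E[h\mid\mathscr X_d^a]\to\mathbb E[h]. \tag{5}$$

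Then $h=e$ gives $\langle y_1\rangle_a\to0$, while $h=\ell_d$ gives $WA\ell E(a)\to\mathbb E[LE]$, and (4) yields the formula.

If $\gamma=0$, then $x$ is independent of the type and (5) is immediate. Otherwise let $B_1=\{\gamma e\le a\}$ and $B_0=\{\gamma e\ge1-a\}$. For a type outside $B_d$, the event $\mathscr X_d^a$ says that $\omega_1$ lies in an interval of length $a$ inside $(-1,0]$. This has probability $fa$ whatever the type. Hence

$$\mathbb E[h\mid\mathscr X_d^a\cap B_d^{\,c}]=\mathbb E[h\mid B_d^{\,c}],\qquad r_d:=\Pr(B_d\mid\mathscr X_d^a)\le\frac{\Pr(B_d)}{fa\Pr(B_d^{\,c})}. \tag{6}$$

So (5) holds if $\Pr(B_d)=o(a)$. By (1), effort is affine on the rectangle of types, has both slopes nonzero, and runs from $0$ at one corner to $1$ at the opposite corner. Thus $B_d$ lies in a corner triangle with sides $O(a)$. Its probability is $O(a^2)$ if the density is bounded, and zero for small $a$ if the cost or prior is common.

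For consistency with $n$ agents, let $a_n\to0$ so slowly that $n\Pr(\mathscr X_d^{a_n})\to\infty$ for both $d$. The number $N$ of agents in each window then diverges in probability. Given $N$, their average second-period effort has mean $\mathbb E[y_2\mid\mathscr X_d^{a_n}]$ and variance at most $1/N$. Their average $\epsilon_2$ tends to zero by the law of large numbers. □

### *3.3. Common Priors*

For the groups $\mathscr X_d=\{D=d\}$, let $ALE_d=\mathbb E[LE\mid\mathscr X_d]$ and $ATE_d=PE+ALE_d$. The next result is FL's Theorem 6.

**Theorem 3.** *Under the same two assumptions, a common prior implies $ALE_0\le WA\ell E\le ALE_1$, and hence $ATE_0\le DIDE\le ATE_1$.*

The reason is that both success and the size of the belief revision rise with effort.

*Proof.* By (3), $ALE_1-WA\ell E=\langle\ell_0\rangle$ and $WA\ell E-ALE_0=\langle\ell_1\rangle$. With a common prior, Theorem 1 makes each $\ell_d$ an increasing function of $e$ alone. Put $\bar e=\mathbb E[e]$. Since $\mathbb E[D\mid e]=1-F_0+f\gamma e$,

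$$\operatorname{Var}(D)\,\langle\ell_d\rangle=\operatorname{Cov}(\ell_d,D)=f\gamma\,\mathbb E\big[(\ell_d(e)-\ell_d(\bar e))(e-\bar e)\big]\ge0.\qquad\square$$

## 4. Discussion

### *4.1. Comparison with the Original Proof*

FL introduce two likelihood ratios, compare each with one, and check the monotonicity of each in two parameters. For the bound they rearrange Bayes' law a second time, and then repeat the estimate with the states exchanged. Equation (2) replaces all of these steps. It also keeps the factor $f\Delta$ that their estimate discards, so the bound on $WA\ell E$ becomes quadratic in $\Delta$.

FL analyze the two estimators separately, one in levels and one in differences. Here both follow from (4). Their common-prior proof passes stochastic dominance from assignment variables to efforts and then to posteriors. Here it is the sign of one product.

We spend more words than FL on two points. One is the sampling argument for shrinking windows, which they leave implicit. The other is that the two windows weight types equally in the limit, which they assert by appeal to continuity. If that assertion is granted, their regression discontinuity formula is immediate from (4). We have proved it because it needs a qualification.

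### *4.2. Unbounded Densities*

FL assume that types have a continuous density on an open set, and also allow a common cost or prior. If the density is continuous up to the boundary of the rectangle of types, it is bounded and Theorem 2 applies. If it may diverge at the boundary, their regression discontinuity formula can be false, because agents with almost no effort can dominate the window above the cutoff.

The boundedness hypothesis costs nothing relative to what is true in their statement. Our proof uses it only to show that the shares $r_0,r_1$ in (6) tend to zero when $\gamma>0$, and needs no hypothesis on types when $\gamma=0$. The Appendix shows that for $\gamma>0$ this convergence is also necessary. The same proof therefore covers every case in which their formula holds.

## 5. Conclusion

In FL's model the learning bias follows from one formula for beliefs and one subtraction across periods. The formula gives the sign and size of the bias. The subtraction shows that difference-in-differences contains it, and that regression discontinuity does too whenever first-period effort is balanced at the cutoff.

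## Appendix: Arbitrary Distributions of Types

The proofs of Theorems 1–3 do not use this appendix.

**Theorem.** *Maintain the linear-quadratic and limited heterogeneity assumptions, let $\gamma>0$, and allow any distribution of types. Then*

$$\langle y_2\rangle_a-PE-WA\ell E(a)\to0\quad\text{if and only if}\quad r_0,r_1\to0,$$

*and in that case all the conclusions of Theorem 2, part 3, hold. The condition is satisfied whenever $F$ is Lipschitz. It can fail when $F$ is continuous and types have a continuous density on the open rectangle.*

*Proof.* Since $0<e<1$, we always have $\Pr(B_d)\to0$. If $r_0,r_1\to0$, then (6) gives (5), and the rest of the proof of part 3 applies unchanged.

For the converse, (4) shows that the expression in the theorem equals $\langle e\rangle_a$. Effort is within $O(a)$ of $0$ on $B_1$ and of $1$ on $B_0$, so (6) gives

$$\langle e\rangle_a=(1-r_1)\bar e-\big[(1-r_0)\bar e+r_0\big]+o(1)=-r_1\bar e-r_0(1-\bar e)+o(1).$$

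As $0<\bar e<1$, this tends to zero only if both shares do.

If $F$ has Lipschitz constant $M$, then $\Pr(B_d\cap\mathscr X_d^a)\le Ma\Pr(B_d)$. Hence $r_d\le M\Pr(B_d)/(f\Pr(B_d^{\,c}))\to0$.

For the example, take $u=1$, $\underline\gamma=0$, $\gamma=\overline\gamma=1$ and $c_2=c$. Let $F(\omega)=1/2+\omega/4$ on $[-2,0]$ and $F(\omega)=(1+\omega^{1/4})/2$ on $[0,1]$. Types lie in $(1/4,1)\times(0,1)$, and $e=1-c+p/4$. Give them a density proportional to $e^{-7/4}$, which is continuous on this open rectangle. For $s\le1/4$ the set $\{e\le s\}$ has area $2s^2$, so the density is integrable and $\Pr(e\le s)$ is proportional to $s^{1/4}$.

The event $B_1\cap\mathscr X_1^a$ contains $\{e\le a/2,\ 0<\omega_1\le a/2\}$, whose probability is proportional to $a^{1/2}$ for small $a$. The rest of $\mathscr X_1^a$ has probability at most $fa$. Hence $r_1\to1$. □

[^1]: Theorem numbers and comparisons refer to the 2019 version of [2]. We have not compared the main text of the journal version, whose online appendix retains the likelihood-ratio formulation. We know of no proof by other authors.

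[^2]: Eckles et al. [1] also base regression discontinuity analysis on exogenous noise in the assignment variable.

[^3]: FL leave $F_0<1$ implicit: their bounds divide by $1-F_0$, and $p_2(1)$ does not vary with $e>0$ when $F_0=1$. In that case (2) still holds, because $1-F(-\mu e)=f\mu e>0$. So do the signs, weak monotonicity in effort, both decompositions and Theorem 3, with the same proofs.

[^4]: The 2019 version of [2] prints $\Gamma_c=1/u$. Its first-order condition gives the negative sign used here.
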